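# Q-Learning for Optimal Stopping of Markov Processes: A Short Proof of the Tsitsiklis–Van Roy Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tsitsiklis and Van Roy proved that Q-learning with linear function approximation converges almost surely on discounted optimal stopping problems, and they bounded the error of its limit. We give a short, self-contained proof under their assumptions: a stationary Markov process with polynomial moment and mixing bounds, rewards and linearly independent basis functions of polynomial growth, and deterministic nonincreasing step sizes that are square summable but not summable. The nonlinearity of the update is removed, sample by sample, by a quadratic upper bound. A single inequality for the logarithm of one plus the squared error then gives boundedness and convergence together. No theorem on stochastic approximation is invoked. We also halve the constant in the performance bound for the resulting stopping time.

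**Index Terms**—Function approximation, Markov noise, martingales, optimal stopping, Q-learning, stochastic approximation.

## I. INTRODUCTION

An optimal stopping problem is solved once the value of continuing is known at every state. When the state space is large, one may approximate this function by a linear combination of basis functions and learn the weights from a simulated trajectory. The main theorem of Tsitsiklis and Van Roy [16, Th. 2] justifies such a procedure. Under moment and mixing conditions on the process and standard conditions on the step sizes, the weights converge almost surely. Moreover, the error of the limit and the loss of the associated stopping time are at most constant multiples of the best error that the basis permits.

Convergence is the difficult part. The update is nonlinear, the samples are dependent, and neither the basis functions nor the weights are assumed bounded. The proof in [16] checks eight conditions and then appeals to a theorem of Benveniste, Métivier, and Priouret [3, Th. 17, p. 239]. That theorem rests on a family of Poisson equations indexed by the weight vector, on the regularity of their solutions in that vector, and on a stability argument with stopping times; see also [1].

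Later work offers two other routes. Borkar *et al.* [5] and Liu, Chen, and Zhang [11] allow unbounded noise. They first prove boundedness by comparing rescaled iterates with one differential equation, and then prove convergence by comparison with another. Both place additional conditions on the step sizes. The most direct arguments that we know construct an almost supermartingale, as Zhang [17] does for finite state spaces and Liu, Xie, and Zhang [12] do for general ones. The argument of [12], which also gives rates, is the closest to ours. It retains the family of Poisson equations, and it assumes power-law step sizes and Lipschitz constants that are uniform in the state. Mean-square bounds under Markov sampling are also available for finite state spaces [6] or projected iterates [4], [8].

Our proof rests on two observations. First, the inner product of the error with the update direction is at most a quadratic function of the error, with coefficients that depend only on the current transition. Hence only finitely many fixed functions of the process have to be averaged. Second, if progress is measured by the logarithm of one plus the squared error, these functions are multiplied by coordinates of a slowly moving *unit* vector. They can therefore be averaged without knowing anything about the size of the iterates.

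As a result, the convergence proof needs no parameter-dependent Poisson equation, no separate proof of boundedness, no localization or blocking of time, and no differential equation. Beyond basic integration theory and orthogonal projection, the whole paper uses two standard facts: a contraction of a complete metric space has a unique fixed point, and a martingale that is bounded in $L_2$ converges almost surely.

Section II solves the stopping problem by means of one identity, which also bounds the loss of approximate stopping rules. Section III states and proves the main theorem. Section IV records the origins of the ideas that we use.

## II. THE OPTIMAL STOPPING PROBLEM

### A. Assumptions and Main Result

Let $\{x_t \mid t=0,1,\dots\}$ be a process in $\mathbb R^d$, and let $\mathcal F_t=\sigma(x_0,\dots,x_t)$. Stopping times refer to this filtration and may be infinite. All functions are Borel measurable.

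*Assumption 1:* The process is Markov and stationary.

We write $P$ for its transition kernel, $\pi$ for the law of $x_t$, and $(PJ)(x)=\int J(y)P(x,dy)$. The inner product and norm of $L_2(\pi)$ are $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$. Equalities between elements of $L_2(\pi)$ hold up to a $\pi$-null set, which the process almost surely never visits. Ergodicity is also assumed in [16], but we do not need it as a separate hypothesis.

*Assumption 2:* The continuation reward $g$ and the terminal reward $G$ belong to $L_2(\pi)$.

*Assumption 3:* The discount factor satisfies $0<\alpha<1$.

The value of a stopping time $\tau$ is
$$J^\tau(x)=E\Big[\sum_{t<\tau}\alpha^t g(x_t)+\alpha^\tau G(x_\tau)\ \Big|\ x_0=x\Big],$$
where the last term is zero if $\tau=\infty$. We call $\tau$ optimal if it maximizes $E[J^\tau(x_0)]$. Define
$$TJ=\max\{G,\,g+\alpha PJ\},\qquad FQ=g+\alpha P\max\{G,Q\},$$
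and associate with each function $Q$ the stopping time
$$\tau_Q=\min\{t\mid G(x_t)\ge Q(x_t)\},$$
with $\min\emptyset=\infty$. The first three parts of the following theorem are [16, Th. 1].

**Theorem 1:** Let Assumptions 1–3 hold.

1) The equation $J=TJ$ has a unique solution $J^*\in L_2(\pi)$.
2) The stopping time $\tau^*=\min\{t\mid G(x_t)\ge J^*(x_t)\}$ is optimal.
3) We have $J^{\tau^*}=J^*$.
4) Let $Q^*=g+\alpha PJ^*$. For every $Q\in L_2(\pi)$,
$$E[J^*(x_0)]-E[J^{\tau_Q}(x_0)]\le\frac{\|Q-Q^*\|_\pi}{1-\alpha}.$$

### B. Preliminaries

Jensen's inequality and stationarity give $\|PJ\|_\pi\le\|J\|_\pi$. Also, for real numbers $a,b,c$,
$$|\max\{a,c\}-\max\{b,c\}|\le|a-b|. \tag{1}$$
Thus $T$ and $F$ are contractions of $L_2(\pi)$ with modulus $\alpha$. Let $J^*$ be the unique fixed point of $T$, and let $Q^*=g+\alpha PJ^*$. Then $J^*=\max\{G,Q^*\}$, and consequently $FQ^*=Q^*$.

The next lemma expresses the loss of a stopping time as the discounted cost of its wrong decisions. We write $a^+=\max\{a,0\}$.

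**Lemma 1:** Under Assumptions 1–3, every stopping time $\tau$ satisfies, almost surely,
$$J^*(x_0)-J^\tau(x_0)=\sum_{t=0}^\infty\alpha^tE[\Delta_t\mid x_0],$$
where
$$\Delta_t=1_{\{\tau=t\}}(Q^*-G)^+(x_t)+1_{\{\tau>t\}}(G-Q^*)^+(x_t).$$

*Proof:* By telescoping,
$$J^*(x_0)=\sum_{t=0}^\infty\alpha^t\big(1_{\{\tau\ge t\}}J^*(x_t)-\alpha1_{\{\tau>t\}}J^*(x_{t+1})\big),$$
while the reward earned by $\tau$ is
$$\sum_{t=0}^\infty\alpha^t\big(1_{\{\tau=t\}}G(x_t)+1_{\{\tau>t\}}g(x_t)\big).$$
Both series converge absolutely in $L_1$, by stationarity. Subtract them and condition on $x_0$. Since $\{\tau>t\}\in\mathcal F_t$, we may replace $J^*(x_{t+1})$ by $(PJ^*)(x_t)$ inside the expectation. The coefficient of $\alpha^t$ becomes the conditional expectation of
$$1_{\{\tau=t\}}(J^*-G)(x_t)+1_{\{\tau>t\}}(J^*-Q^*)(x_t).$$
This expression equals $\Delta_t$ because $J^*=\max\{G,Q^*\}$. ∎

### C. Proof of Theorem 1

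Part 1) was shown above. For $\tau=\tau_Q$, we have $G(x_t)\ge Q(x_t)$ on $\{\tau=t\}$ and $G(x_t)<Q(x_t)$ on $\{\tau>t\}$. Hence
$$\Delta_t\le|Q(x_t)-Q^*(x_t)|.$$
It follows that $E[\Delta_t]\le\|Q-Q^*\|_\pi$, and Lemma 1 gives Part 4). Since $\tau^*=\tau_{Q^*}$ almost surely, every $\Delta_t$ vanishes for $\tau^*$, which gives Part 3). Finally, $\Delta_t\ge0$ for every $\tau$, so $J^\tau\le J^*$. This gives Part 2). ∎

## III. THE APPROXIMATION SCHEME

### A. The Approximation Algorithm

Fix basis functions $\phi_1,\dots,\phi_K$. Let $\phi(x)$ be the column vector of their values, and set $(\Phi r)(x)=\phi(x)'r$ for $r\in\mathbb R^K$. A prime denotes transposition, and $|\cdot|$ is the Euclidean norm. For a transition $z=(x,y)$, put
$$s(z,r)=\phi(x)\big(g(x)+\alpha\max\{\phi(y)'r,\,G(y)\}-\phi(x)'r\big).$$
Starting from any fixed $r_0\in\mathbb R^K$, the algorithm of [16] computes
$$r_{t+1}=r_t+\gamma_t\,s(z_t,r_t),\qquad z_t=(x_t,x_{t+1}). \tag{2}$$
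Note that $r_t$ is $\mathcal F_t$-measurable. We call a function $f$ on a Euclidean space *polynomially bounded* if $|f(x)|\le C(1+|x|^q)$ for some constants $C,q$ and all $x$. For matrix functions, this is meant entry by entry.

*Assumption 4:* The functions $\phi_1,\dots,\phi_K$ are linearly independent elements of $L_2(\pi)$.

*Assumption 5:*

1) For each $q>0$ there is a constant $\mu_q$ such that $E[1+|x_t|^q\mid x_0=x]\le\mu_q(1+|x|^q)$ for all $x$ and $t$.
2) For each polynomially bounded $J$, the sum
$$\sum_{t=0}^\infty\big|(P^tJ)(x)-E[J(x_0)]\big|$$
is a polynomially bounded function of $x$.
3) The functions $g$, $G$, and $\phi$ are polynomially bounded.

In [16], the sum in 2) is required to be at most $C_1C_2(1+|x|^{q_1q_2})$ whenever $|J(x)|\le C_2(1+|x|^{q_2})$. That requirement implies ours, whether or not $C_1$ is allowed to depend on $q_2$.

*Assumption 6:* The step sizes $\gamma_t$ are deterministic, positive, and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

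Let $\Pi$ be the orthogonal projection of $L_2(\pi)$ onto the span of the basis functions. The following is [16, Th. 2], except that the bound in Part 4) is twice as large there.

**Theorem 2:** Let Assumptions 1–6 hold.

1) The sequence $r_t$ converges almost surely.
2) Its limit is the unique vector $r^*$ such that $\Pi F\Phi r^*=\Phi r^*$.
3) The limit satisfies
$$\|\Phi r^*-Q^*\|_\pi\le\frac{\|\Pi Q^*-Q^*\|_\pi}{\sqrt{1-\alpha^2}}.$$
4) The stopping time $\tilde\tau=\min\{t\mid G(x_t)\ge(\Phi r^*)(x_t)\}$ satisfies
$$E[J^*(x_0)]-E[J^{\tilde\tau}(x_0)]\le\frac{\|\Pi Q^*-Q^*\|_\pi}{(1-\alpha)\sqrt{1-\alpha^2}}.$$

### B. Preliminaries

For a random variable $X$, write $\|X\|_2=(E[X^2])^{1/2}$. Applied to $J(x)=|x|^q$, Assumption 5-2) forces $E[|x_0|^q]<\infty$. By stationarity, therefore,
$$\sup_t\|f(z_t)\|_2<\infty\quad\text{for every polynomially bounded real } f. \tag{3}$$

Since $\Pi$ is nonexpansive, $\Pi F$ is a contraction with modulus $\alpha$. Its fixed point lies in the span of the basis functions, so by Assumption 4 it equals $\Phi r^*$ for exactly one vector $r^*$. The $k$th component of $E[s(z_0,r^*)]$ is
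$$\langle\phi_k,F\Phi r^*-\Phi r^*\rangle_\pi=\langle\phi_k,\Pi F\Phi r^*-\Phi r^*\rangle_\pi=0. \tag{4}$$

The first of our two lemmas disposes of the nonlinearity. Its point is that the matrix $N$ does not depend on $r$.

**Lemma 2:** Under Assumptions 1–5, there are a constant $c>0$, a polynomially bounded function $L$, and a polynomially bounded matrix function $N$ with $E[N(z_0)]=0$, such that for all $z$ and $r$,
$$|s(z,r)|\le L(z)|v|, \tag{5}$$
$$2e's(z,r)\le-c|e|^2+v'N(z)v, \tag{6}$$
where $e=r-r^*$ and $v=(1,e)\in\mathbb R^{K+1}$.

*Proof:* Let $z=(x,y)$ and $a=\phi(x)'e$. By (1),
$$s(z,r)=s(z,r^*)+\phi(x)(\alpha b-a)$$
for some number $b$ with $|b|\le|\phi(y)'e|$. This gives (5) with
$$L(z)=|s(z,r^*)|+|\phi(x)|\big(|\phi(x)|+|\phi(y)|\big).$$
Next, $2a(\alpha b-a)\le\alpha^2b^2-a^2$, since the difference of the two sides is $(\alpha b-a)^2$. Hence
$$2e's(z,r)\le2e's(z,r^*)+e'M(z)e,\qquad M(z)=\alpha^2\phi(y)\phi(y)'-\phi(x)\phi(x)'.$$
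By stationarity, the mean of $M(z_0)$ is
$$\bar M=-(1-\alpha^2)E[\phi(x_0)\phi(x_0)'].$$
By Assumption 4, there is a $c>0$ with $e'\bar Me\le-c|e|^2$ for all $e$. Thus (6) holds with
$$N(z)=\begin{pmatrix}0&s(z,r^*)'\\ s(z,r^*)&M(z)-\bar M\end{pmatrix},$$
which has mean zero by (4). Both $L$ and $N$ are polynomially bounded by Assumption 5-3). ∎

The second lemma says that a centered function of the process averages out against bounded, slowly varying weights. Its proof is the classical martingale decomposition [7], [14], applied to one fixed function.

**Lemma 3:** Let Assumptions 1, 5, and 6 hold, and let $f$ be a polynomially bounded real function with $E[f(z_0)]=0$. Let $\beta_t$ be $\mathcal F_t$-measurable, with $|\beta_t|\le1$ and $\|\beta_{t+1}-\beta_t\|_2\le C\gamma_t$ for some constant $C$. Then $\sum_t\gamma_t\beta_tf(z_t)$ converges almost surely.

*Proof:* The function $\bar f(x)=\int f(x,y)P(x,dy)$ has mean zero under $\pi$ and is polynomially bounded, by Assumption 5-1). By Assumption 5-2), $\sum_{t\ge0}|P^t\bar f|$ is polynomially bounded. Hence so is $h=\sum_{t\ge0}P^t\bar f$, and dominated convergence gives the Poisson equation $h=\bar f+Ph$. Therefore the $\mathcal F_{t+1}$-measurable variable
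$$m_t=f(z_t)+h(x_{t+1})-h(x_t)$$
satisfies $E[m_t\mid\mathcal F_t]=0$. With $w_t=\gamma_t\beta_t$, we have
$$w_tf(z_t)=w_tm_t+(w_{t+1}-w_t)h(x_{t+1})+\big(w_th(x_t)-w_{t+1}h(x_{t+1})\big).$$
By (3), $\|m_t\|_2$ and $\|h(x_t)\|_2$ are bounded in $t$. We sum the three terms separately.

The partial sums of the first term form a martingale. It is bounded in $L_2$, because $|w_t|\le\gamma_t$ and $\sum_t\gamma_t^2<\infty$, so it converges almost surely.

For the second term, note that
$$\|w_{t+1}-w_t\|_2\le(\gamma_t-\gamma_{t+1})+C\gamma_t^2,$$
which is summable. By the Cauchy–Schwarz inequality, $\sum_t|(w_{t+1}-w_t)h(x_{t+1})|$ has finite mean, so it is almost surely finite.

The third term telescopes, and $w_th(x_t)\to0$ almost surely because $\sum_t(w_th(x_t))^2$ has finite mean. ∎

### C. Proof of Theorem 2

Put
$$e_t=r_t-r^*,\qquad v_t=(1,e_t),\qquad u_t=v_t/|v_t|.$$
By (2) and Lemma 2,
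$$|v_{t+1}|^2\le|v_t|^2-c\gamma_t|e_t|^2+\gamma_tv_t'N(z_t)v_t+\gamma_t^2L(z_t)^2|v_t|^2.$$
Divide by $|v_t|^2=1+|e_t|^2$ and use $\log\rho\le\rho-1$ with $\rho=|v_{t+1}|^2/|v_t|^2$. The result is
$$\log|v_{t+1}|^2\le\log|v_t|^2-c\gamma_t\frac{|e_t|^2}{1+|e_t|^2}+\epsilon_t, \tag{7}$$
where
$$\epsilon_t=\gamma_tu_t'N(z_t)u_t+\gamma_t^2L(z_t)^2.$$

We claim that $\sum_t\epsilon_t$ converges almost surely. The identity
$$|v_t|(u_{t+1}-u_t)=(v_{t+1}-v_t)+(|v_t|-|v_{t+1}|)u_{t+1},$$
together with (5), gives
$$|u_{t+1}-u_t|\le\frac{2|v_{t+1}-v_t|}{|v_t|}\le2\gamma_tL(z_t).$$
Each product of coordinates $\beta_t=u_t(i)u_t(j)$ is thus $\mathcal F_t$-measurable, with $|\beta_t|\le1$ and $|\beta_{t+1}-\beta_t|\le4\gamma_tL(z_t)$. By (3), Lemma 3 applies with $f=N_{ij}$. Summing over $i$ and $j$ shows that $\sum_t\gamma_tu_t'N(z_t)u_t$ converges almost surely. The series $\sum_t\gamma_t^2L(z_t)^2$ has finite mean by (3), and the claim follows.

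Fix a sample path on which $\sum_t\epsilon_t$ converges. The sequence
$$\log|v_t|^2-\sum_{k<t}\epsilon_k$$
is nonincreasing by (7), and it is bounded below because $|v_t|\ge1$. It therefore converges, and so $|e_t|$ has a finite limit. Its decrements are also summable, so (7) gives
$$\sum_t\gamma_t\frac{|e_t|^2}{1+|e_t|^2}<\infty.$$
Since $\sum_t\gamma_t=\infty$, the limit of $|e_t|$ must be zero. This proves Parts 1) and 2).

For Part 3), we keep the Pythagorean argument of [16]. Since $\Phi r^*=\Pi F\Phi r^*$ and $Q^*=FQ^*$,
$$\begin{aligned}\|\Phi r^*-Q^*\|_\pi^2&=\|\Pi F\Phi r^*-\Pi FQ^*\|_\pi^2+\|\Pi Q^*-Q^*\|_\pi^2\\&\le\alpha^2\|\Phi r^*-Q^*\|_\pi^2+\|\Pi Q^*-Q^*\|_\pi^2,\end{aligned}$$
which rearranges to the stated bound. Part 4) follows from Part 3) and Theorem 1-4), with $Q=\Phi r^*$. ∎

### D. On the Importance of the Logarithm

Without the logarithm, the entries of $N(z_t)$ would be weighted by $v_t(i)v_t(j)$, and the boundedness of these weights is part of what has to be proved. Taking expectations does not avoid this difficulty, because under our assumptions every positive moment of the error can diverge.

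To see this, take $d=K=1$, $\phi(x)=x$, $g=G=0$, $\alpha=1/2$, $\gamma_t=1/(t+1)$, and $r_0=1$. Let $\pi$ be the exponential distribution with mean one. At each step, the process stays where it is with probability $1/2$ and is otherwise redrawn from $\pi$. Then
$$P^tJ=2^{-t}J+(1-2^{-t})E[J(x_0)],$$
so Assumptions 1–6 hold as stated above, and $r^*=0$.

For $n\ge1$, the event $\{x_0=\dots=x_n\ge2n\}$ has probability $2^{-n}\exp(-2n)$. On this event, for $t<n$,
$$r_{t+1}=(1-\theta_t\gamma_tx_0^2)r_t\quad\text{with }\theta_t\in\{1/2,1\},$$
and hence $|r_{t+1}|\ge(2n-1)|r_t|\ge n|r_t|$. For every $p>0$, it follows that
$$E[|r_n|^p]\ge n^{pn}\,2^{-n}\exp(-2n)\to\infty,$$
although $r_n\to0$ almost surely. Divergence of the second moment was exhibited earlier for a recursion driven by a queue [5]; see also [8].

## IV. CONCLUSION

The convergence theorem of [16] follows from a quadratic inequality, an averaging lemma for fixed functions, and the logarithmic estimate (7). Two extensions come with the same proof.

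First, under Assumptions 1–6, the iterates converge to $r^*$ almost surely from every fixed initial state $x_0=x$. Once $r^*$, $L$, $N$, and the functions $h$ have been defined using $\pi$, the argument needs only the Markov property and (3). For a fixed initial state, Assumption 5-1) supplies (3).

Second, for a stationary process, Assumption 5 served only to make $L(z_0)$ and $N(z_0)$ square integrable and to solve $h=\bar f+Ph$ in $L_2(\pi)$ for each entry $f$ of $N$. These properties can replace it. They hold, for example, for every irreducible finite chain, periodic or not.

Several ingredients of the proof have a history.

- The Hilbert space setting, the contraction properties, and the proof of Theorem 2-3) are those of Tsitsiklis and Van Roy [16].
- Lemma 1 is the stopping version of the performance difference identity of Kakade and Langford [9]. Related finite-horizon estimates appear in the work of Belomestny [2].
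- Averaged forms of the quadratic bound in Lemma 2 underlie the stability conditions for linear Q-learning in [13] and [6].
- The decomposition in Lemma 3 goes back to Gordin [7] and, in stochastic approximation, to Métivier and Priouret [14].
- Passing to the logarithm of a norm and a unit direction is Khas'minskii's device for linear stochastic systems [10]. Concave transformations of Lyapunov functions are suggested in [3, p. 239] and [1, Remark 2.2].
- The passage from (7) to convergence is a deterministic form of the argument of Robbins and Siegmund [15].

Our contribution is the combination of the quadratic bound, applied before any averaging, with the logarithm. The former removes the weight vector from the Poisson equation, and the latter removes the need for a separate proof of stability.
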